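# Sources on Compact Submanifolds: Sharp Rate-Distortion Lower Bounds under Curvature Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how small the rate-distortion function of a source on a smooth compact $k$-dimensional submanifold of $\mathbb R^n$ without boundary can be. First, for any smooth positive density and any squared error distortion $D$, the rate is shown to be at least $\frac k2\log\frac{k^2}{JD}$, where $J$ is the Fisher information plus the mean square of the mean curvature. The bound extends to a larger class of sources, in which isotropic Gaussians attain it, and it yields Brendle's logarithmic Sobolev inequality as $D\to0$. Second, among uniform sources on submanifolds with normal curvature at most $1/R$, the sphere of radius $R$ is shown to have the smallest rate-distortion function. This holds at every distortion level and for every continuous nondecreasing function of the Euclidean error. If only the mean square of the mean curvature is constrained, the sphere stays within $0.61$ bit of the minimum under squared error, but the Veronese surface beats it under high powers of the error.

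## I. Introduction

Let $\mathcal M$ be a smooth compact $k$-dimensional manifold without boundary, immersed in $\mathbb R^n$ with $1\le k<n$. Let $X$ be a random vector with a smooth positive density $f_X$ with respect to the volume of $\mathcal M$. Such sources model directions, frames, subspaces, and other data with fewer degrees of freedom than coordinates. The basic example is $U_R$, which is uniform on the sphere of radius $R$ in $\mathbb R^{k+1}$.

Dytso and Cardone [1] computed the squared error rate-distortion function $\mathsf R_{k+1}(D;R)$ of $U_R$ and proved that
$$\frac k2\log\frac{R^2}{D}\le \mathsf R_{k+1}(D;R)\le\frac{k+1}2\log\frac{R^2}{D},\qquad 0<D\le R^2.\tag{1}$$
The upper bound holds for every source in $\mathbb R^{k+1}$ with second moment $R^2$. The lower bound is derived from inequalities for Bessel functions and appears to be special to the sphere. We show that this lower bound, and the exact formula itself, are the extreme cases of converses for general submanifolds.

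In information theory, the usual converse is the Shannon lower bound, which is void for singular sources. It has been extended to such sources in terms of a parametrized integral [2], and in terms of constants that control the measure of small balls [3]. These quantities must be estimated for each source. More recently, the sphere was treated by discarding one coordinate [4]. Riemannian manifolds were studied under a geodesic excess distortion and a perception constraint in [5], where curvature enters through a small-radius expansion. We are not aware of a sharp bound, valid at every distortion level, that depends on $\mathcal M$ only through its dimension and curvature.

In geometry, sharp bounds are known for entropy and volume, the quantities that govern the limit $D\to0$. Brendle's logarithmic Sobolev inequality [6], optimized over dilations, states that for an embedded $\mathcal M$,
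$$h(X)\ge\frac k2\log\frac{2\pi\mathrm e k}{J},\tag{2}$$
where $h(X)=-\mathbb E[\log f_X(X)]$ and, with $H$ the mean curvature vector,
$$J=\mathbb E\left[\|\nabla\log f_X(X)\|^2+\|H(X)\|^2\right].\tag{3}$$
Iwen, Schmidt and Tavakoli [7] showed that, for $k\ge2$, the sphere alone has the least volume among closed connected submanifolds of a given reach. Neither result bounds the rate at a positive distortion. Entropy and volume do not detect whether different parts of $\mathcal M$ lie close together in $\mathbb R^n$, whereas an encoder can exploit this.

### A. Problem Statement

Call $\ell:[0,\infty)\to[0,\infty)$ a *loss* if it is continuous and nondecreasing with $\ell(0)=0$. Define
$$\mathsf R^\ell_X(D)=\inf_{P_{\hat X|X}:\ \mathbb E[\ell(\|X-\hat X\|)]\le D}I(X;\hat X),\tag{4}$$
where $\hat X$ ranges over the ambient space of $X$. We drop the superscript when $\ell(r)=r^2$.

We consider two questions. The first is what should replace $R^2$ in the lower bound in (1) for an arbitrary manifold and density. The second is whether any manifold that is no more curved than the sphere can be easier to compress.

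### B. Outline and Contributions

Section II collects preliminary facts, and Section III states the results.

- Section III-A gives the bound $\mathsf R_X(D)\ge\frac k2\log\frac{k^2}{JD}$ and its equality cases. For $U_R$, this is the lower bound in (1).
- Section III-B recovers (2) in the low-distortion limit.
- Section III-C shows that $\mathsf R_X^\ell\ge\mathsf R_{U_R}^\ell$ for every loss when $X$ is uniform and the normal curvature is at most $1/R$.
- Section III-D assumes only a bound on the mean curvature. The comparison then holds within $0.61$ bit for squared error, and it can fail for other losses.

Sections IV and V prove the two main theorems. The appendices treat a high-resolution estimate and the equality cases.

### C. Notation

Logarithms are natural, $\log^+=\max(\log,0)$, and $e_1$ is the first coordinate vector. The unit $k$-sphere has area $A_k=2\pi^{(k+1)/2}/\Gamma(\frac{k+1}2)$.

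Points of $\mathcal M$ are identified with their images in $\mathbb R^n$, and volume is counted with multiplicity. Unless stated otherwise, $\mathcal M$ need not be connected. Its second fundamental form is $\mathrm{II}$, and $H=\operatorname{tr}\mathrm{II}$. The *normal curvature* is at most $1/R$ if $\|\mathrm{II}(v,v)\|\le1/R$ for all unit tangent vectors $v$. This implies $\|H\|\le k/R$, and the sphere of radius $R$ attains both bounds.

## II. Preliminaries

We use the following facts about the sphere.

**Lemma 1** ([1, Thm. 2 and Lemma 2]). *Let $\nu=\frac{k+1}2$, and let $f_\nu=\mathsf I_\nu/\mathsf I_{\nu-1}$ be the ratio of modified Bessel functions of the first kind. For $0<D\le R^2$,*
$$\mathsf R_{k+1}(D;R)=\int_0^{\sqrt{1-D/R^2}}f_\nu^{-1}(u)\,\mathrm du.\tag{5}$$
*Moreover, $f_\nu^{-1}(u)\ge\frac{ku}{1-u^2}$ on $(0,1)$.*

The next lemma is standard in rate-distortion duality [8].

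**Lemma 2.** *Let $\lambda\ge0$, and let $\hat X$ have law $Q$ and finite expected loss. Then*
$$I(X;\hat X)+\lambda\,\mathbb E[\ell(\|X-\hat X\|)]\ge-\mathbb E\left[\log\int\mathrm e^{-\lambda\ell(\|X-y\|)}Q(\mathrm dy)\right]\tag{6}$$
$$\ge-\log\sup_y\mathbb E\left[\mathrm e^{-\lambda\ell(\|X-y\|)}\right].\tag{7}$$

*Proof.* The difference of the two sides of (6) is the average relative entropy between $P_{\hat X|X=x}$ and the probability measure proportional to $\mathrm e^{-\lambda\ell(\|x-y\|)}Q(\mathrm dy)$. Jensen's inequality gives (7). ∎

**Lemma 3.** *If $\mathcal M$ is embedded and $f_X$ is smooth and positive, then*
$$\liminf_{D\to0}\left(\mathsf R_X(D)+\frac k2\log\frac{2\pi\mathrm eD}{k}\right)\le h(X).\tag{8}$$

*Proof.* See Appendix A. ∎

Our first theorem uses the manifold only through an integration by parts formula. We isolate it in a definition modeled on the first variation of a varifold [9].

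**Definition 1.** Let $X\in\mathbb R^n$ be any random vector with $\mathbb E\|X\|^2<\infty$. A *score pair* for $X$ consists of a random symmetric matrix $0\preceq P\preceq I_n$ and a square integrable random vector $S$, defined jointly with $X$, such that
$$\mathbb E[\operatorname{tr}(P\,\nabla F(X))]=\mathbb E[\langle S,F(X)\rangle]\tag{9}$$
for every $C^1$ map $F:\mathbb R^n\to\mathbb R^n$ with bounded Jacobian $\nabla F$. Its *parameters* are $k=\mathbb E[\operatorname{tr}P]$, which is assumed positive, and $J=\mathbb E\|S\|^2$.

Taking $F$ constant gives $\mathbb E[S]=0$. Taking $F(x)=x$ gives $\mathbb E\langle S,X\rangle=k$, so $J>0$.

**Example.** Let $X$ have a smooth positive density on $\mathcal M$, and let $P$ be the orthogonal projection onto the tangent space at $X$. The divergence theorem $\int_{\mathcal M}\operatorname{div}_{\mathcal M}(f_XF)=-\int_{\mathcal M}f_X\langle H,F\rangle$ gives (9) with $S=-\nabla\log f_X-H$. These two terms are orthogonal, so the parameters are the dimension $k$ and the quantity $J$ in (3).

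## III. Main Results

### A. A Lower Bound under Squared Error

The following theorem is proved in Section IV.

**Theorem 1.** *Suppose that $X$ has a score pair with parameters $k$ and $J$. Then, for every $D>0$,*
$$\mathsf R_X(D)\ge\frac k2\log^+\frac{k^2}{JD}.\tag{10}$$
*Equality holds at some $D\in(0,k^2/J)$ if and only if $X$ is Gaussian with covariance $\frac kJ\Pi$, where $\Pi$ is an orthogonal projection of rank $k$.*

In particular, (10) holds for every smooth positive density on $\mathcal M$, with $J$ as in (3). It involves neither the ambient dimension nor the reach. It also shows that every quantizer with $K$ points has mean squared error at least $(k^2/J)K^{-2/k}$.

**Remark 1.** For a density on $\mathbb R^k$, (10) is known. It follows from the Shannon lower bound $\mathsf R_X(D)\ge h(X)-\frac k2\log\frac{2\pi\mathrm eD}k$ and Stam's inequality [10], which is (2) with $H=0$. This route is closed on a manifold, where the first inequality is false. For $U_R$ at $D=R^2$, its left side is zero and its right side is the positive constant $c_k$ in (14) below.

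Theorem 1 identifies a class of sources for which both bounds in (1) persist.

**Corollary 1.** *Let $X$ be uniform on $\mathcal M$. Suppose that $\mathcal M$ is a minimal submanifold of the sphere $\{\|x\|=R\}$ in $\mathbb R^n$, that is, $H(x)$ is parallel to $x$. Then, for $0<D\le R^2$,*
$$\frac k2\log\frac{R^2}D\le\mathsf R_X(D)\le\frac n2\log\frac{R^2}D.\tag{11}$$

*Proof.* On that sphere $\langle H,x\rangle=-k$, so $H=-kx/R^2$ and $J=k^2/R^2$. The lower bound is (10), and the upper bound is the Gaussian one. ∎

### B. Low-Distortion Regime

**Corollary 2.** *If $\mathcal M$ is embedded and $f_X$ is smooth and positive, then (2) holds.*

*Proof.* Insert (10) into (8). ∎

Thus Theorem 1 strengthens Brendle's inequality to all distortion levels. Its proof does not use that inequality or the maximum principle behind it.

### C. Extremality of the Sphere

Under a bound on the normal curvature, the exact formula of [1] is itself a universal lower bound. The proof is in Section V.

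**Theorem 2.** *Let $X$ be uniform on $\mathcal M$, and let the normal curvature of $\mathcal M$ be at most $1/R$. Then, for every loss $\ell$ and every $D>0$,*
$$\mathsf R^\ell_X(D)\ge\mathsf R^\ell_{U_R}(D).\tag{12}$$
*Suppose also that $\mathcal M$ is connected and $\ell$ is strictly increasing. If equality holds at one $D$ with $\mathsf R^\ell_{U_R}(D)>0$, then $X$ is uniform on a round $k$-sphere of radius $R$.*

For squared error, the right side of (12) is (5). The hypothesis is local and allows self-intersections. It is satisfied whenever the reach is at least $R$ [11, Prop. 6.1].

### D. Constraints on the Mean Curvature Alone

Under a much weaker curvature hypothesis, the sphere remains nearly extremal for squared error.

**Proposition 1.** *Let $X$ be uniform on $\mathcal M$ with $\mathbb E\|H(X)\|^2\le k^2/R^2$. For $0<D\le R^2$,*
$$\mathsf R_X(D)\ge\frac k2\log\frac{R^2}D\ge\mathsf R_{k+1}(D;R)-c_k,\tag{13}$$
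*where*
$$c_k=\log A_k-\frac k2\log\frac{2\pi\mathrm e}k.\tag{14}$$
*The sequence $c_k$ decreases from $c_1=\frac12\log\frac{2\pi}{\mathrm e}$, which is less than $0.61$ bit, to $\frac12\log2$.*

*Proof.* The first inequality is (10). By Lemma 1,
$$\mathsf R_{k+1}(D;R)-\frac k2\log\frac{R^2}D=\int_0^{\sqrt{1-D/R^2}}\left(f_\nu^{-1}(u)-\frac{ku}{1-u^2}\right)\mathrm du,$$
and the integrand is nonnegative. This difference is therefore at most its limit as $D\to0$. By Lemma 3 with $h(U_R)=\log(A_kR^k)$, that limit is at most $c_k$.

With $x=k/2$, we have $c_k=\log(2\sqrt\pi)+x\log x-x-\log\Gamma(x+\frac12)$. Its derivative in $x$ is $\log x-\psi(x+\frac12)$, where $\psi$ is the digamma function. This is negative because $\psi$ is strictly concave and $\int_x^{x+1}\psi=\log x$. Stirling's formula gives the limit. ∎

The gap $c_k$ is for the whole vector, not per dimension. We do not know whether it can be removed from the comparison between $X$ and $U_R$.

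**Remark 2.** The bound (7), which underlies small-ball estimates, cannot give (13). Let $k\ge3$ and let $\varepsilon$ be small. Let $\mathcal M$ consist of a sphere of radius $2$ and concentric spheres with radii in $[\varepsilon,2\varepsilon]$. Choose the number of small spheres so that their total probability lies in $[\varepsilon^2/4,\varepsilon^2/2]$. Then $\mathbb E\|H\|^2\le k^2$, and (13) gives $\frac k2\log\frac1D$. At $D=4\varepsilon^2$, taking $y$ at the center shows that (7) gives at most $\log\frac{16}D$.

The next example shows that mean curvature cannot replace normal curvature in Theorem 2, even with a pointwise bound.

**Proposition 2.** *Let $k=2$, and let $X$ be uniform on the Veronese surface in $\mathbb R^5$. This surface has $\|H\|\equiv2$, as does the unit $2$-sphere. For $\ell(r)=r^m$, $D=(63/64)^{m/2}$ and all sufficiently large $m$,*
$$\mathsf R^\ell_X(D)\le\log2<\mathsf R^\ell_{U_1}(D).$$

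*Proof.* The surface is the image of the unit sphere of $\mathbb R^3$ under $x(u)=\sqrt{3/2}\,(uu^{\mathsf T}-I_3/3)$, in the space of traceless symmetric matrices with the Frobenius norm. We have
$$\langle x(u),x(v)\rangle=\tfrac32\left(\langle u,v\rangle^2-\tfrac13\right),$$
so $\|x(u)\|=1$. The vector $H$ at $x(u)$ is invariant under rotations about $u$, so it is a multiple of $x(u)$. Hence $H=-2x$.

Let $(U,V)$ be uniform on the pairs of unit vectors with $|\langle u,v\rangle|\le\frac12$. Both marginals are uniform, and $I(U;V)=\log2$. Put $X=x(U)$ and $\hat X=-x(V)/8$. Since $\langle x(U),x(V)\rangle\le-\frac18$, we have $\|X-\hat X\|^2\le\frac{63}{64}$ almost surely. This proves the first inequality.

Now take any feasible $\hat U$ for $U_1$, and let $E=\{\|U_1-\hat U\|^2\le\frac{255}{256}\}$. By Markov's inequality, $E$ has probability at least $1-\eta$, where $\eta=(252/255)^{m/2}$. On $E$ we have $\hat U\ne0$ and
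$$2\langle U_1,\hat U\rangle\ge\|\hat U\|^2+\tfrac1{256}\ge\tfrac18\|\hat U\|.$$
So $E$ has probability at most $\frac{15}{32}$ under the product of the marginals. For $\eta\le\frac12$, data processing gives
$$I(U_1;\hat U)\ge(1-\eta)\log\tfrac{32}{15}-h_b(\eta),$$
where $h_b$ is the binary entropy. As $m\to\infty$, the right side tends to $\log\frac{32}{15}>\log2$. ∎

## IV. Proof of Theorem 1

It suffices to treat $D<k^2/J$. Put $\sigma^2=k/J$ and $\delta=D/k$, so that $0<\delta<\sigma^2$. For a probability measure $Q$ on $\mathbb R^n$, define
$$\Psi(Q)=-\mathbb E\left[\log\int\mathrm e^{-\|X-y\|^2/(2\delta)}Q(\mathrm dy)\right].\tag{15}$$
By (6), a feasible $\hat X$ with law $Q$ satisfies $I(X;\hat X)\ge\Psi(Q)-k/2$. We will write $\Psi(Q)$ as an integral of estimation errors and bound each of them from below.

Let $Z\sim\mathcal N(0,I_n)$ be independent of $(X,P,S)$. For $t\ge0$, put $X_t=X+\sqrt t\,Z$ and $\tau=\delta+t$. Let $g_t(x)$ and $C_t(x)$ be the mean and covariance of the probability measure proportional to $\mathrm e^{-\|x-y\|^2/(2\tau)}Q(\mathrm dy)$. Differentiation gives $\nabla g_t=C_t/\tau\succeq0$.

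The first step is a variant of the identities of George, Liang and Xu [12] and of Verdú [13], which express relative entropy as an integral of quadratic risks.

**Lemma 4.** *If $Q$ has compact support, then*
$$\Psi(Q)=\int_0^\infty\frac{\mathbb E\left[\|X-g_t(X_t)\|^2+2\delta\operatorname{div}g_t(X_t)\right]}{2(\delta+t)^2}\,\mathrm dt.\tag{16}$$

*Proof.* Define
$$\Lambda_t(x)=\log\int\exp\left(\frac{\langle x,y\rangle-\|y\|^2/2}{\tau}\right)Q(\mathrm dy),\qquad\zeta(t)=\frac{\mathbb E\|X\|^2}{2\tau}-\mathbb E[\Lambda_t(X_t)].$$
Then $\zeta(0)=\Psi(Q)$. If $\|y\|\le L$ on the support of $Q$, then $|\Lambda_t(x)|\le(L\|x\|+L^2/2)/\tau$. Hence $\zeta(t)\to0$ as $t\to\infty$.

We have $\nabla\Lambda_t=g_t/\tau$ and
$$\partial_t\Lambda_t(x)=-\frac{2\langle x,g_t\rangle-\|g_t\|^2-\tau\operatorname{div}g_t}{2\tau^2}.$$
The first two spatial derivatives of $\Lambda_t$ are bounded, and $\partial_t\Lambda_t$ grows at most linearly, so we may differentiate under the expectation. With $g_t$ evaluated at $X_t$,
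$$\begin{aligned}-\zeta'(t)&\overset{(a)}=\frac{\mathbb E\|X\|^2}{2\tau^2}+\mathbb E\left[\left(\partial_t\Lambda_t+\tfrac12\Delta\Lambda_t\right)(X_t)\right]\\&=\frac{\mathbb E\left[\|X\|^2-2\langle X_t,g_t\rangle+\|g_t\|^2+2\tau\operatorname{div}g_t\right]}{2\tau^2}\\&\overset{(b)}=\frac{\mathbb E\left[\|X-g_t\|^2+2\delta\operatorname{div}g_t\right]}{2\tau^2}.\end{aligned}$$
Here (a) is the heat equation, and (b) is the Gaussian integration by parts $\mathbb E\langle\sqrt tZ,g_t\rangle=t\,\mathbb E[\operatorname{div}g_t]$. Integrating over $t$ gives (16). ∎

The second step follows the pattern of the van Trees inequality [14]. For $t>0$, set
$$a=\frac{\sigma^2-\delta}{\sigma^2+t}\in(0,1),\qquad W_t=(1-a)\sigma^2S-a\sqrt t\,PZ.\tag{17}$$

**Lemma 5.** *Let $g:\mathbb R^n\to\mathbb R^n$ be $C^1$ with a bounded, symmetric, positive semidefinite Jacobian. With $g$ evaluated at $X_t$,*
$$\mathbb E\left[\|X-g\|^2+2\delta\operatorname{div}g\right]\ge k\left(\sigma^2-\frac{(\sigma^2-\delta)^2}{\sigma^2+t}\right)+\mathbb E\|X-g-W_t\|^2.\tag{18}$$

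*Proof.* Let $j=\mathbb E[\operatorname{tr}(P\nabla g(X_t))]$. Since $P\preceq I_n$ and $\nabla g\succeq0$, we have $j\le\mathbb E[\operatorname{div}g]$. This step removes the dependence on $n$.

Applying (9) for each fixed value of $Z$ gives $\mathbb E\langle S,X-g\rangle=k-j$. Gaussian integration by parts gives $\mathbb E\langle\sqrt tPZ,X-g\rangle=-tj$. Since $(1-a)\sigma^2-at=\delta$, it follows that
$$\mathbb E\langle W_t,X-g\rangle=(1-a)\sigma^2k-\delta j.$$
Also, $\mathbb E\langle S,PZ\rangle=0$ and $\mathbb E\|PZ\|^2=\mathbb E[\operatorname{tr}P^2]\le k$. Together with $J=k/\sigma^2$, this gives
$$\mathbb E\|W_t\|^2\le k\left((1-a)^2\sigma^2+a^2t\right).$$
Therefore,
$$\begin{aligned}\mathbb E\|X-g\|^2-\mathbb E\|X-g-W_t\|^2&=2\,\mathbb E\langle W_t,X-g\rangle-\mathbb E\|W_t\|^2\\&\ge k\left(\sigma^2-a^2(\sigma^2+t)\right)-2\delta j,\end{aligned}$$
which implies (18). ∎

We now combine the two lemmas. By partial fractions,
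$$\frac1{(\delta+t)^2}\left(\sigma^2-\frac{(\sigma^2-\delta)^2}{\sigma^2+t}\right)=\frac\delta{(\delta+t)^2}+\frac1{\delta+t}-\frac1{\sigma^2+t},$$
whose integral over $(0,\infty)$ is $1+\log(\sigma^2/\delta)$. Hence, for compactly supported $Q$,
$$\Psi(Q)\ge\frac k2+\frac k2\log\frac{\sigma^2}\delta+\int_0^\infty\frac{\mathbb E\|X-g_t(X_t)-W_t\|^2}{2(\delta+t)^2}\,\mathrm dt.\tag{19}$$

For a general $Q$, condition it on the ball of radius $L$ and let $L\to\infty$. The values of $\Psi$ converge by dominated convergence, because $\mathbb E\|X\|^2<\infty$. The maps $g_t$ converge pointwise. By Fatou's lemma, (19) holds for every $Q$.

Dropping the integral in (19) gives
$$I(X;\hat X)\ge\frac k2\log\frac{\sigma^2}\delta=\frac k2\log\frac{k^2}{JD},$$
which proves (10). The equality statement is proved in Appendix B. ∎

## V. Proof of Theorem 2

By rescaling $\mathcal M$ and $\ell$, we may take $R=1$. The main step is a comparison of distances to a fixed point.

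**Lemma 6.** *Let $X$ be uniform on $\mathcal M$, with normal curvature at most $1$. Let $G:[0,\infty)\to\mathbb R$ be continuous and nonincreasing. For every $y\in\mathbb R^n$,*
$$\mathbb E[G(\|X-y\|)]\le\Theta:=\max_{0\le b\le1}\mathbb E[G(\|U_1-be_1\|)].\tag{20}$$
*If $G$ is strictly decreasing, $\mathcal M$ is connected, and equality holds for some $y$, then $X$ is uniform on a round unit $k$-sphere.*

We first deduce the theorem from the lemma. The function $\mathsf R^\ell_{U_1}$ is convex and nonincreasing, and it is finite on $(0,\infty)$. Let $-\lambda\le0$ be a subgradient at $D$. Put $G=\mathrm e^{-\lambda\ell}$, and let $b$ attain the maximum in (20).

Give $(U_1,V)$ the density $G(\|u-bv\|)/\Theta$ with respect to the product of two uniform laws on the unit sphere. Both marginals are uniform. With $D'=\mathbb E[\ell(\|U_1-bV\|)]$, we have $I(U_1;V)+\lambda D'=-\log\Theta$. Hence
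$$\begin{aligned}\mathsf R^\ell_{U_1}(D)+\lambda D&\overset{(a)}\le\mathsf R^\ell_{U_1}(D')+\lambda D'\overset{(b)}\le-\log\Theta\\&\overset{(c)}\le-\log\sup_y\mathbb E[G(\|X-y\|)]\overset{(d)}\le\mathsf R^\ell_X(D)+\lambda D.\end{aligned}$$
Here (a) is the subgradient inequality, (b) uses the reconstruction $bV$, (c) is Lemma 6, and (d) is (7). This proves (12).

If $\mathsf R^\ell_{U_1}(D)>0$, then $\lambda>0$, so $G$ is strictly decreasing whenever $\ell$ is strictly increasing. The supremum over $y$ is attained in the convex hull of $\mathcal M$, since projecting onto it reduces all distances. Equality in (12) thus forces equality in (20), and the last claim of the theorem follows.

*Proof of Lemma 6.* We split $\mathcal M$ into gradient lines of the distance to $y$ and compare each line with a meridian of the sphere. The reduction to one dimension is in the spirit of localization [15].

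**Step 1: Decomposition.** Let $r=\|x-y\|$ and $\phi=r^2/2$. Let $q$ and $p$ be the norms of the tangential and normal parts of $x-y$. Then $q=\|\nabla\phi\|$ and $r^2=p^2+q^2$. For every unit tangent vector $v$,
$$\nabla^2\phi(v,v)=1+\langle\mathrm{II}(v,v),x-y\rangle\in[1-p,\,1+p].\tag{21}$$
In particular, every critical point of $\phi$ with $r<1$ is a nondegenerate local minimum. There are at most countably many such points.

Let $\Omega$ be the open set of noncritical points whose backward gradient line converges to one of these minima. If a noncritical point has $r<1$, its backward line accumulates at a critical point with $r<1$, and hence converges to it. So $r\ge1$ almost everywhere outside $\Omega$. There $G(r)\le G(1)\le\Theta$, as the choice $b=0$ in (20) shows. It remains to prove that $\int_\Omega(G(r)-\Theta)\le0$.

Choose a small level sphere of $\phi$ around each of these minima, and let $\Sigma$ be their union. Every gradient line in $\Omega$ crosses $\Sigma$ exactly once. Parametrize the lines by arclength $s\in(s_-,s_+)$, with unit tangent $T=\nabla\phi/q$. Changing variables along the flow gives
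$$\int_\Omega(G(r)-\Theta)=\int_\Sigma\int_{s_-}^{s_+}(G(r)-\Theta)\,w\,\mathrm ds,\tag{22}$$
where the Jacobian $w>0$ is integrable on almost every line. By Liouville's formula and (21),
$$(\log w)'=\operatorname{div}T=\frac{\Delta\phi-\nabla^2\phi(T,T)}q\ge(k-1)\frac{1-p}q.\tag{23}$$
We will show that the inner integral in (22) is nonpositive on each such line.

**Step 2: Two quantities along a line.** We have $(r^2)'=2q$ and $q'=\nabla^2\phi(T,T)$. The function $p$ is locally Lipschitz, and $pp'=q(1-q')$. Writing $\kappa=p'/q$, we obtain almost everywhere
$$p'=\kappa q,\qquad q'=1-\kappa p,\qquad\kappa\le1.\tag{24}$$
Where $p>0$, this follows from (21). Where $p=0$ and $p'$ exists, we have $\kappa=0$ and $q'=1$.

Define $b>0$ and $\alpha\in(0,\pi)$ by
$$1-p=b\cos\alpha,\qquad q=b\sin\alpha.\tag{25}$$
On a unit sphere with $y$ in its affine hull, $b$ would be the distance from $y$ to the center, and $\alpha$ would be the polar angle. In general,
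$$b^2=1+r^2-2p,\qquad r^2=1+b^2-2b\cos\alpha,$$
and differentiation using (24) gives
$$(b^2)'=2q(1-\kappa),\qquad\alpha'=1+(1-\kappa)\frac{p-r^2}{b^2}.\tag{26}$$
So $b$ is nondecreasing, and $p-r^2=(1-b^2-r^2)/2$ is strictly decreasing.

At the lower end, the line converges to a minimum at distance $r_0<1$ from $y$. Thus $q\to0$, $b\to1-r_0$, $\alpha\to0$, and $p-r^2\to r_0-r_0^2\ge0$. This end has finite length because $q'\ge1-p$ is bounded away from zero near it. We extend these functions continuously to $s_-$.

At the upper end, $r$ increases to a limit $r_\infty$, and the line accumulates only at critical points. So $q\to0$ and $p\to r_\infty$. These critical points are not local minima, whence $r_\infty\ge1$. Since $b\ge1-r_0>0$ and $b\to r_\infty-1$, in fact $r_\infty>1$. Thus $\alpha\to\pi$, and $p-r^2$ is eventually negative.

**Step 3: Choice of the comparison meridian.** By Step 2, there is a unique $s_*\in[s_-,s_+)$ at which $p=r^2$. Put $b_*=b(s_*)$. Since $b_*^2=1-r(s_*)^2$, we have $b_*\in(0,1]$. Shift the arclength parameter so that $s_*=\alpha(s_*)$.

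By (26), $\alpha'\ge1$ before $s_*$ and $\alpha'\le1$ after $s_*$. Therefore
$$\alpha(s)\le s\quad\text{for all }s.\tag{27}$$
The limits of $\alpha$ at the two ends now give $s_-\ge0$ and $s_+\ge\pi$.

For $s\in[0,\pi]$, let $\rho(s)=\sqrt{1+b_*^2-2b_*\cos s}$. This is the distance from $b_*e_1$ to a point of the unit sphere at polar angle $s$. We claim that
$$r(s)\ge\rho(\min\{s,\pi\}).\tag{28}$$
On the whole line, $r>r_0\ge1-b_*$. Once $r\ge1+b_*$, the claim is immediate. On the initial interval where $r<1+b_*$, define $\beta(s)\in(0,\pi)$ by $r(s)=\rho(\beta(s))$. Then $\beta(s_*)=s_*$, by continuity if $s_*=s_-$, and
$$q=b_*\beta'\sin\beta,\qquad p=1-b_*\cos\beta+\tfrac12(b_*^2-b^2),$$
$$p^2+q^2=(1-b_*\cos\beta)^2+b_*^2\sin^2\beta.$$

- For $s<s_*$, we have $b\le b_*$. Hence $p\ge1-b_*\cos\beta\ge0$, and so $\beta'\le1$.
- For $s>s_*$, we have $b\ge b_*$. Hence $0\le p\le1-b_*\cos\beta$, and so $\beta'\ge1$.

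It follows that $\beta(s)\ge s$ on this interval, which proves (28).

**Step 4: Comparison of the integrals.** Define $\omega(s)=w(s)/\sin^{k-1}s$ on $(s_-,\pi)$, and set $\omega=0$ on $(0,s_-]$. By (23), (25) and (27),
$$(\log\omega)'\ge(k-1)(\cot\alpha-\cot s)\ge0\quad\text{on }(s_-,\pi).$$
So $\omega$ is nondecreasing on $(0,\pi)$.

Let $\Theta_*=\mathbb E[G(\|U_1-b_*e_1\|)]\le\Theta$. The function $G(\rho(s))-\Theta_*$ is continuous and nonincreasing, and its integral against $\sin^{k-1}s$ over $(0,\pi)$ is zero. It therefore vanishes at some $s_0\in(0,\pi)$. Then
$$\begin{aligned}\int_{s_-}^{s_+}(G(r)-\Theta)\,w\,\mathrm ds&\overset{(a)}\le\int_{s_-}^{\pi}(G(\rho)-\Theta_*)\,w\,\mathrm ds\\&\overset{(b)}=\int_0^\pi(G(\rho)-\Theta_*)\,(\omega(s)-\omega(s_0))\sin^{k-1}s\,\mathrm ds\\&\overset{(c)}\le0.\end{aligned}\tag{29}$$
Step (a) uses (28), which also gives $r>1$ and $G(r)\le\Theta$ for $s\ge\pi$. Step (b) uses the vanishing integral above. In (c), the two factors have opposite signs on each side of $s_0$.

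This proves (20). The equality statement is proved in Appendix C. ∎

## Appendix A: Proof of Lemma 3

Given $X=x$, let $\hat X$ have density $\mathrm e^{-\|x-y\|^2/(2\delta)}/N_\delta(x)$ with respect to the volume of $\mathcal M$. Since $\mathcal M$ is compact and embedded, Laplace's method applies uniformly in $x$ as $\delta\to0$. It gives $N_\delta(x)=(2\pi\delta)^{k/2}(1+o(1))$ and a distortion $D_\delta=k\delta(1+o(1))$. It also shows that the density of $\hat X$ converges uniformly to $f_X$. Hence
$$\mathsf R_X(D_\delta)\le h(\hat X)-h(\hat X|X)=h(X)-\frac k2\log(2\pi\mathrm e\delta)+o(1),$$
which implies (8). ∎

## Appendix B: Equality in Theorem 1

The Gaussian vector in the statement attains (10) by the classical formula for its rate-distortion function.

Conversely, suppose that equality holds at some $D<k^2/J$. The feasible joint laws are tight, and both mutual information and distortion are weakly lower semicontinuous. So the infimum in (4) is attained. For the optimal output law $Q$, the integral in (19) vanishes. Hence, for some $t>0$, almost surely
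$$g_t(X+\sqrt tZ)=X-(1-a)\sigma^2S+a\sqrt t\,PZ.$$

By Fubini's theorem and continuity, for almost every $(X,P,S)$ this identity holds at every value of $Z$. Differentiating in $Z$ shows that $\nabla g_t=aP$ on all of $\mathbb R^n$. Thus $P$ is deterministic and $g_t$ is affine. Setting $Z=0$ and using $\mathbb E[S]=0$ gives
$$S=B(X-\mathbb E[X]),\qquad B=\frac{I_n-aP}{(1-a)\sigma^2}\succ0.$$

Let $\chi$ be the characteristic function of $X-\mathbb E[X]$. Applying (9) to constant vectors multiplied by sines and cosines yields $B\nabla\chi(\xi)=-P\xi\,\chi(\xi)$. So $X$ is Gaussian with covariance $B^{-1}P$. Consequently,
$$\frac k{\sigma^2}=J=\operatorname{tr}(BP)=\frac{k-a\operatorname{tr}P^2}{(1-a)\sigma^2}.$$
This forces $\operatorname{tr}P^2=k=\operatorname{tr}P$. Hence $P$ is an orthogonal projection of rank $k$, and $B^{-1}P=\sigma^2P$. ∎

## Appendix C: Equality in Lemma 6

Suppose that $G$ is strictly decreasing and that (20) is an equality. We first show that, almost everywhere on $\mathcal M$,
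$$p>0\quad\text{and}\quad\nabla^2\phi=(1-p)I_k.\tag{30}$$

Outside $\Omega$, equality forces $r=1$ almost everywhere. The gradient and Hessian of a smooth function vanish almost everywhere on a level set. So $p=1$ and $\nabla^2\phi=0$ almost everywhere there, in agreement with (30).

On almost every line in $\Omega$, (29) is an equality. Step (a) gives $s_+=\pi$ and $r=\rho$, and step (c) shows that $\omega$ is constant. Hence $q=b_*\sin s$ and $p=1-b_*\cos s>0$. It follows that $\nabla^2\phi(T,T)=q'=1-p$ and that (23) is an equality. Thus $\Delta\phi=k(1-p)$, and (21) gives (30).

By (21) and the curvature bound, (30) forces $\mathrm{II}(v,v)=-(x-y)^\perp/p$ for every unit tangent vector $v$, where $\perp$ denotes the normal part. Put $N=H/k$. By continuity, the following hold everywhere:
$$\|N\|=1,\qquad\mathrm{II}(u,v)=\langle u,v\rangle N,\qquad\nabla^2\phi=(1-p)I_k,\qquad x-y=\nabla\phi-pN.$$
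In particular, $p=-\langle x-y,N\rangle$ is smooth. Differentiating the last identity along a tangent vector $v$ gives
$$p\,(v+\partial_vN)=\left(\langle v,\nabla\phi\rangle-\partial_vp\right)N.$$
The left side is orthogonal to $N$, so both sides vanish. Since $p>0$ on a dense set, $\partial_vN=-v$ everywhere.

As $\mathcal M$ is connected, both the point $x+N$ and the subspace $T_x\mathcal M\oplus\mathbb RN$ are constant. The immersion is therefore a local isometry into a round unit $k$-sphere. By compactness it is a finite covering, so $X$ is uniform on that sphere. ∎

## References

[1] A. Dytso and M. Cardone, "Uniform distribution on $(n-1)$-sphere: Rate-distortion under squared error distortion," arXiv:2401.04248, 2024.

[2] G. Koliander, G. Pichler, E. Riegler, and F. Hlawatsch, "Entropy and source coding for integer-dimensional singular random variables," *IEEE Trans. Inf. Theory*, vol. 62, no. 11, 2016.

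[3] E. Riegler, G. Koliander, and H. Bölcskei, "Lossy compression of general random variables," *Information and Inference*, vol. 12, no. 3, 2023.

[4] H. Ann, J. Lee, and M. Oh, "Block-sphere vector quantization," arXiv:2605.19972, 2026.

[5] T. Wu, Z. Chen, M. Tao, D. He, F. Yang, and W. Zhang, "Generative rate-distortion-perception theory on Riemannian manifolds," arXiv:2610.39024, 2026.

[6] S. Brendle, "The logarithmic Sobolev inequality for a submanifold in Euclidean space," *Comm. Pure Appl. Math.*, vol. 75, 2022.

[7] M. Iwen, B. Schmidt, and A. Tavakoli, "Characterizing unit spheres in Euclidean spaces via reach and volume," arXiv:2202.06161, 2022.

[8] I. Csiszár, "On an extremum problem of information theory," *Studia Sci. Math. Hungar.*, vol. 9, 1974.

[9] W. K. Allard, "On the first variation of a varifold," *Ann. of Math.*, vol. 95, 1972.

[10] A. J. Stam, "Some inequalities satisfied by the quantities of information of Fisher and Shannon," *Information and Control*, vol. 2, 1959.

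[11] P. Niyogi, S. Smale, and S. Weinberger, "Finding the homology of submanifolds with high confidence from random samples," *Discrete Comput. Geom.*, vol. 39, 2008.

[12] E. I. George, F. Liang, and X. Xu, "Improved minimax predictive densities under Kullback–Leibler loss," *Ann. Statist.*, vol. 34, no. 1, 2006.

[13] S. Verdú, "Mismatched estimation and relative entropy," *IEEE Trans. Inf. Theory*, vol. 56, no. 8, 2010.

[14] H. L. Van Trees, *Detection, Estimation, and Modulation Theory, Part I*. Wiley, 1968.

[15] R. Kannan, L. Lovász, and M. Simonovits, "Isoperimetric problems for convex bodies and a localization lemma," *Discrete Comput. Geom.*, vol. 13, 1995.
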